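# On the Completeness of Adaptive Spectral Models on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many invariant geometric models are complete on 3D point clouds when they store a feature for every pair of points. A graph has no coordinates, and the usual substitute is the geometry supplied by the eigenvectors of a graph operator. We ask whether such spectral geometry determines a planar graph. We first show that a fixed operator does not suffice, even with fully connected message passing. We then prove that if the operator is rebuilt from the current features in each layer, its spectral data distinguish **all non-isomorphic planar graphs**, even when features are stored only on nodes and edges. This model has at most $7n$ hidden states. It uses no marked nodes and no planar embedding, and it is strictly weaker than 2-FWL, whose completeness on planar graphs was established only recently. The proof recovers a two- or three-dimensional geometry from the stable features and shows that it is rigid. A 14-node example shows that both graphs must be assumed planar.

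## 1 Introduction

Li et al. (2025) showed that many models which are incomplete on graphs become complete on 3D point clouds. Their proofs reconstruct a cloud from two anchors, and they suggest that the low rank of distance graphs explains the phenomenon. The results need given coordinates and a hidden state for every pair of points.

Graph learning has a standard way to supply missing coordinates: take the eigenvectors of an adjacency or Laplacian matrix and use their inner products as features. For planar graphs, which include most molecular graphs, this geometry can even be three-dimensional (Lovász & Schrijver, 1999). This raises a natural question: *does spectral geometry make a model complete on planar graphs, and can it do so without pairwise states?*

We first show that **a fixed operator is not enough**. The symmetric point clouds that defeat distance-based message passing give planar graphs that defeat eigenprojection features.

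We then let the operator depend on the hidden features, and read its spectral data only on nodes and edges. Our main theorem is that **this adaptive spectral model is complete on planar graphs**. In combinatorial terms, it suffices to recolor each node and each directed edge repeatedly by the numbers of colored closed walks through it.

Finally, we show that **the model cannot detect planarity itself**. It is therefore strictly weaker than 2-FWL, and the hypothesis of the theorem cannot be dropped for either graph.

## 2 Related Works

**Planar graphs.** Kiefer et al. (2019) proved that 3-FWL identifies planar graphs. Building on Kiefer & Neuen (2022), García et al. (2026) lowered this to 2-FWL, which has $n^2$ states. Their theorem allows an arbitrary second graph. Ours requires a planar one, but uses a strictly weaker invariant with $O(n)$ states, and our proof does not rely on theirs. PlanE (Dimitrov et al., 2023) is complete and efficient, but it runs a planar decomposition algorithm inside the model.

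**Spectral invariants.** Color refinement with eigenprojections as pair labels was studied by Fürer (2010), Rattan & Seppelt (2023) and Zhang et al. (2024). The last of these shows that it bounds many spectral architectures. Feature-dependent, matrix-valued operators appear in neural sheaf diffusion (Bodnar et al., 2022). The combinatorial form of our model is the walk refinement of Lichter et al. (2019), restricted from all pairs to nodes and edges.

**Ideas we build on.**

- García et al. (2026) use low-dimensional representations whose Gram matrices are determined by colors.
- Lovász & Schrijver (2017) raise the corank of an operator by interpolation, and use the circulation $M_{uv}\,x_u\wedge x_v$.
- Dym et al. (2026) separate points that carry a frame from points that are balanced in the sense of Leech (1957). Our Lemma A.6 is in the style of Leech's analysis.
- Our reduction along small separators follows the outline of Kiefer et al. (2019), but has to detect the separators from spectral data.

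## 3 Preliminary

### 3.1 Notations and Definitions

Graphs are finite, simple and undirected, with node and edge labels from a finite set. An *arc* is an ordered pair of adjacent nodes. The *sites* of a graph are its arcs and its nodes, a node $u$ being written $(u,u)$. A planar graph with $n$ nodes has at most $7n$ sites. We write $N(K)$ for the set of nodes outside $K$ with a neighbor in $K$, and $M[K]$ for a principal submatrix.

A model is *complete on planar graphs* if it gives different outputs to any two non-isomorphic planar graphs. As in Li et al. (2025), we study the maximally expressive form, in which update and pooling functions are injective.

### 3.2 ASGNN

The *adaptive spectral GNN* (ASGNN) keeps a feature $h_{uv}$ on each site. Initially $h_{uv}$ records the label and whether $u=v$. A layer forms a symmetric matrix $M$ with $k\times k$ blocks, zero outside the sites, and updates the features by

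$$M_{uv}=\phi(h_{uv})+\phi(h_{vu})^\top,\qquad h_{uv}\leftarrow\psi\big(h_{uv},\,M_{uv},\,(M^2)_{uv},\dots,(M^{k-1})_{uv}\big).$$

The output is the multiset of final features. Since $(M^j)_{uv}=\sum_\lambda\lambda^j(\Pi_\lambda)_{uv}$, a layer uses only the eigenvalues of $M$ and the blocks of its eigenprojections at the sites.

Given a coloring of the sites, let $A_\gamma$ be the $0/1$ matrix of color $\gamma$. A *refinement round* appends to the color of each site $(u,v)$ all the walk counts $(A_{\gamma_1}\cdots A_{\gamma_j})_{uv}$.

**Proposition 3.1 (Layers count walks).** *On graphs with at most $n$ nodes, a layer with $k=2n$, injective $\psi$ and generic $\phi$ performs exactly one refinement round.*

## 4 How Powerful is a Fixed Operator?

The *fixed spectral model* labels every pair $(u,v)$ by the eigenvalues $\lambda$ and the projection entries $(\Pi_\lambda)_{uv}$ of one matrix. It then runs color refinement on the complete graph with these labels. This is the DisGNN of Li et al. (2025), applied to all spectral embeddings at once.

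**Proposition 4.1 (A fixed operator is incomplete).** *For the adjacency, Laplacian and normalized Laplacian matrices, the fixed spectral model fails on a pair of labeled planar graphs. For the adjacency matrix it also fails on a pair of unlabeled planar graphs.*

**Key idea.** We use an icosahedral counterexample for DisGNN of the kind given by Li et al. (2023). Its two node types can be hidden from the operator.

## 5 On the Completeness of Adaptive Spectral Models

### 5.1 Completeness of ASGNN

**Theorem 5.1 (Completeness on planar graphs).** *ASGNN with $k=2n$, injective $\psi$, generic $\phi$ and $14n$ layers distinguishes any two non-isomorphic planar graphs with at most $n$ nodes.*

This follows from a rigidity theorem for stable colorings. Given a coloring of the sites in which nodes and arcs have different colors, let $\mathcal T$ be the matrix algebra generated by the $A_\gamma$.

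**Definition 5.2 (Regular coloring).** The coloring is *regular* if:

- the color of an arc determines the colors of its ends and of its reverse;
- every $T\in\mathcal T$ is constant on the sites of each color.

**Theorem 5.3 (Rigidity).** *Let $G$ and $H$ be connected planar graphs. Suppose their disjoint union has a regular coloring in which they share a node color. Then there is a color-preserving isomorphism from $G$ to $H$.*

**Key idea.** For 3-connected graphs we choose an operator in $\mathcal T$ whose second eigenspace is as large as possible. It has dimension two or three.

In dimension two, the two coordinates play the role of the two anchors of Li et al. (2025): they determine the graph up to a mirror symmetry. In dimension three, the graph is drawn on the sphere, and a congruence between two edges propagates through every node that sees a non-radial direction. The nodes where it stops form a highly symmetric configuration, which we classify.

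Two-node separators are detected by a conserved flow, which is larger at the separator than at any node of a minimal part behind it.

### 5.2 Summarization and Discussion

**Pattern counts.** The *ring graphs* form the smallest class that contains single nodes, single edges and cycles, and is closed under gluing two members along a node or an edge. They are a proper subclass of the graphs of treewidth at most two.

**Corollary 5.4.** *Two unlabeled planar graphs with the same number of homomorphisms from every ring graph are isomorphic.*

**Both graphs must be planar.** All matrices used by the refinement are constant on 2-FWL colors, so ASGNN is no stronger than 2-FWL. It is strictly weaker.

**Proposition 5.5.** *There are labeled graphs on 14 nodes, one planar and one not, that 2-FWL distinguishes and ASGNN does not.*

## 6 Conclusion and Limitation

**Conclusion.** Spectral data on nodes and edges separate all planar graphs once the operator is allowed to adapt. The low-dimensional geometry behind completeness on point clouds can thus be recovered from the graph itself.

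**Limitation.** The theorem concerns expressiveness in exact arithmetic. The number of states is linear, but each layer performs global linear algebra, and we have not optimized width or depth. We do not know whether node states alone suffice.

## A Proof of Theorem 5.3

### A.1 Preparation

An *operator* on a connected graph is a symmetric matrix that is negative on edges and zero on other off-diagonal pairs. By Perron–Frobenius, its smallest eigenvalue is simple and has a positive eigenvector. An operator is *admissible* if it has exactly one negative eigenvalue. A basis $f_1,\dots,f_r$ of its kernel gives *coordinates* $x_u=(f_i(u))_i\in\mathbb R^r$, which satisfy $\sum_wM_{uw}x_w=0$.

We use three known facts about an admissible $M$.

- **(F1)** If $f\in\ker M$ has no zero entry, then $\{f>0\}$ and $\{f<0\}$ are nonempty and connected (Fiedler, 1975).
- **(F2)** If the graph is 3-connected and planar, no nonzero $f\in\ker M$ vanishes at three nodes of a face. In particular $r\le3$ (van der Holst, 1995; Godsil & Royle, 2001, §13.10).
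- **(F3)** If moreover $r=3$, the points $x_u/|x_u|$, joined by shortest geodesics, embed the graph in the sphere (Lovász & Schrijver, 1999).

Throughout, $G$, $H$ and $\mathcal T$ are as in Theorem 5.3, and $A$ is the adjacency matrix. A *class* is the set of nodes of one color. For a union of classes $I$, let $P_I$ be its diagonal indicator matrix.

The algebra $\mathcal T$ is closed under transposition and under taking diagonal parts. It contains the spectral projections and pseudoinverses of its symmetric elements. The number $(A_eA_e^\top)_{uu}$ of arcs of color $e$ leaving $u$ depends only on the class of $u$.

**Lemma A.1 (Components).** *Let $I$ be a union of classes, and let $J_I$ be the $0/1$ matrix of the relation "same component of the subgraph induced on $I$". Then $J_I\in\mathcal T$. Two components that share a color have equally many nodes of each color, and the coloring restricted to them is regular.*

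*Proof.* The projection onto the kernel of the induced Laplacian has entries $1/|K|$ on each component $K$. Dividing by its diagonal gives $J_I$. The entry $(J_IP_CJ_I)_{uu}$ counts the nodes of class $C$ in the component of $u$. Products of the matrices $P_IA_\gamma P_I$ are block diagonal with respect to the components, which gives regularity. ∎

Taking $I$ to be all nodes shows that $G$ and $H$ have the same class sizes, and that row sums of elements of $\mathcal T$ are constant on classes. By comparing traces of powers, each symmetric element of $\mathcal T$ has the same spectrum on $G$ and on $H$.

**Lemma A.2 (Raising the corank).** *Let $M$ be admissible and singular. Let $Q$ be symmetric, vanish on $\ker M$, and have at least two negative eigenvalues. If $M+tQ$ is an operator for all $t\ge0$, then for some $t$ it is admissible with a strictly larger kernel.*

*Proof.* On $(\ker M)^\perp$, the second smallest eigenvalue of $M+tQ$ is positive at $t=0$ and negative for large $t$. Choose $t$ where it vanishes. Then the kernel has grown and there is at most one negative eigenvalue. There is exactly one, because the smallest eigenvalue is simple. ∎

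**Lemma A.3 (Coordinates).** *Suppose $G$ and $H$ are 2-connected and each class has at least two nodes in each. Then $\mathcal T$ contains an operator that is admissible on both graphs, has corank $r\ge2$ on each, and has nowhere zero coordinates.*

*Proof.* The Laplacian shifted by its second eigenvalue is admissible and singular. Choose such an $M\in\mathcal T$ of maximal corank, and use orthonormal kernel bases. Within each graph, $\langle x_u,x_v\rangle=\Pi_{uv}$, where $\Pi\in\mathcal T$ is the projection onto the kernel.

The zero set $Z$ of $x$ is a union of classes. If it were nonempty, Lemma A.2 with $Q=-P_Z$ would contradict maximality.

Suppose $r=1$. At least two edges of $G$ have $x_ux_v<0$. Sum the matrices $-qq^\top$ with $q=|x_v|e_u+|x_u|e_v$ over all such edges of $G$ and $H$, where $e_u$ is a standard basis vector. The sum $Q$ is supported on sites and constant on colors, so it lies in $\mathcal T$. Lemma A.2 again gives a contradiction. ∎

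We attach to each node $u$ a *profile* $p(u)$, which is an indexed family of vectors in $\mathbb R^r$, and write $S_u$ for its span. The main example is $p(u)=((Tx)_u)_{T\in\mathcal T}$, with $x$ from Lemma A.3. It has two properties.

- **(P1)** For arcs $(u,v)$ and $(u',v')$ of the same color, some $g\in O(r)$ satisfies $gp(u)=p(u')$ and $gp(v)=p(v')$. We say that $g$ *aligns* the arcs.
- **(P2)** For each color $e$, every vector in the sum of the profiles of the $e$-neighbors of $u$ lies in $S_u$.

Property (P1) holds because all inner products involved are entries of matrices $T\Pi T'^\top$ at sites. Property (P2) holds because $A_eT\in\mathcal T$.

**Lemma A.4 (Propagation).** *Assume (P1). Let $u,u'$ be nodes of one class that satisfy (P2), with $p(u')=gp(u)$ for some $g\in O(r)$ and $\dim S_u\ge r-1$. Then, for every color $e$, the map $g$ carries the multiset of profiles of the $e$-neighbors of $u$ to that of $u'$.*

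*Proof.* The orthogonal maps that fix $S_u$ pointwise are $1$ and $\sigma$, where $\sigma$ is the reflection in $S_u$, or the identity if $S_u=\mathbb R^r$. Let $p$ be the profile of one $e$-neighbor of $u$. By (P1), every $e$-neighbor of $u$ has profile $p$ or $\sigma p$, and every $e$-neighbor of $u'$ has profile $gp$ or $g\sigma p$. If $p\ne\sigma p$, then (P2) forces the two profiles to occur equally often, at both nodes. ∎

### A.2 Two Coordinates Leave Only a Mirror

A partition of the nodes into *cells* is *equitable* if the number of $e$-neighbors that a node has in a given cell depends only on its own cell. These numbers and the cell sizes are the *parameters* of the partition.

A *mirror partition* is an equitable partition into ordered cells of size at most two, in which edges between distinct two-node cells join first to first and second to second. Two graphs that have mirror partitions with the same parameters are isomorphic: match corresponding cells in order.

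**Lemma A.5 (Mirror lemma).** *Let $M$ be admissible on a 3-connected planar graph with an equitable partition. If $\ker M$ contains two independent vectors that are constant on cells, then the partition is a mirror partition.*

*Proof.* Let $x_u\in\mathbb R^2$ be the coordinates given by the two vectors.

**Adding a third coordinate.** We find an admissible operator of corank three, on a 3-connected planar supergraph, whose kernel contains both vectors extended by zero. If $M$ has corank three there is nothing to do. Otherwise we apply Lemma A.2 in one of three ways.

If $x$ has two zeros $z,z'$, take $Q=-e_ze_z^\top-e_{z'}e_{z'}^\top$.

If $x$ has exactly one zero $z$, then $M[V-z]$ is an operator on a connected graph with corank at least two. It therefore has a negative eigenvalue. Take $Q=M[V-z]\oplus(-1)$.

If $x$ has no zeros, choose a line through the origin that contains no $x_u$. By (F1), both sides of the line induce connected subgraphs. The edges between the two sides therefore form a cycle in the dual graph. The segment of each such edge meets the line in its positive half, in its negative half, or at the origin. Summing $x_u\wedge\sum_wM_{uw}x_w=0$ over one side gives

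$$\sum_{uw\text{ crossing}}M_{uw}\,x_u\wedge x_w=0 .$$

So either all these segments pass through the origin, or both halves of the line are met. Going around the dual cycle, we find two objects, each of one of the following kinds.

- An edge $uv$ whose ends have opposite directions. Put $q=|x_v|e_u+|x_u|e_v$.
- A face whose two crossing edges meet opposite halves of the line. The origin is then a strictly positive combination of the vectors of this face. Insert a node $z$ adjacent to the whole face, use the negated coefficients as its edge entries, and put $x_z=0$ and $q=e_z$. If $M_{zz}$ is large, a Schur complement shows that the operator remains admissible of corank two.

Take $Q$ to be the sum of the two matrices $-qq^\top$.

**Ordering the cells.** By (F3), the graph is now drawn on the sphere with each cell on one closed meridian. Order each cell from north to south. Edges between two cells respect these orders: there are no edges $uw'$ and $u'w$ with $u<u'$ and $w<w'$. There are three cases.

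- If the cells lie on one meridian, the edges are arcs of it with disjoint interiors.
- If they lie on opposite meridians, each edge passes through a pole, and joins first to first or last to last.
- Otherwise the edges run side by side through one lune.

It follows that the first nodes of two adjacent cells are adjacent, and that one of them has only one neighbor in the other cell. By equitability, the edges between the cells form a monotone map from the larger cell onto the smaller, with fibers of equal size. Edges inside a cell join consecutive nodes and form a regular graph. So they are absent, or they pair the nodes as $(1,2),(3,4),\dots$

**Bounding the cells.** Suppose the largest cell size is $m\ge3$. Take a maximal connected family of cells of size $m$, and let $K_i$ be the set of their $i$-th nodes. Each $K_i$ is connected. Every node of $X=N(K_1\cup K_2)$ is the first node of a smaller cell, and is adjacent to both $K_1$ and $K_2$. After $X$ is removed, the component containing $K_3$ has at least three neighbors in $X$. This gives a $K_{3,3}$ minor. Hence $m\le2$, and the orders above make the partition a mirror partition. ∎

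### A.3 Balanced Nets

Call a geodesically embedded graph on the sphere *balanced* if, at each node, some strictly positive combination of the unit tangents vanishes. Such a graph does not lie in an open hemisphere, as one sees at a node farthest from the center of the hemisphere. If it is connected, all its corners are at most $\pi$, so its faces are convex and each open face lies in an open hemisphere. Consequently,

$$\text{a balanced graph is connected, and two balanced subgraphs of an embedded graph share a node.}\tag{1}$$

**Lemma A.6 (Nets).** *Let $\Delta$ be an embedded graph whose edges have a common length $\theta<\pi$ and whose unit tangents sum to zero at each node. Suppose $\Delta$ is $p$-regular, or bipartite with degrees $p\ge q$ on its two sides. Then $\Delta$ is one of the following.*

1. *An evenly subdivided great circle.*
2. *At least three meridians with common poles, each bisected.*
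3. *The central projection of a Platonic solid, the cuboctahedron or the icosidodecahedron, possibly with all edges bisected; or that of the rhombic dodecahedron or the rhombic triacontahedron.*

*Proof.* If $p=2$ we obtain a great circle. If $q=2<p$, suppress the nodes of degree two. The new edges are sides of convex faces with corners less than $\pi$, so $2\theta\le\pi$. Equality gives kind 2, and otherwise we obtain a $p$-regular graph satisfying the hypotheses. Euler's formula leaves the regular cases $p=3,4,5$ and the bipartite cases $(4,3)$ and $(5,3)$.

**The 3-regular case.** All corners equal $2\pi/3$. The faces are congruent regular polygons, so $\Delta$ is Platonic.

**The 5-regular, $(4,3)$ and $(5,3)$ cases.** Call a face *small* if it is a triangle in the first case, or a quadrilateral in the other two. Small faces are congruent, because corners at nodes of degree three equal $2\pi/3$. Let $\alpha$ be their corner at a node of degree $p$.

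Suppose each node of degree $p$ met at least two faces that are not small. The Euler characteristic per such node would then be at most, respectively,

$$1-\tfrac52+\tfrac33+\tfrac24=0,\qquad \tfrac73-4+\tfrac22+\tfrac23=0,\qquad \tfrac83-5+\tfrac32+\tfrac23<0.$$

This is impossible. So at some node the tangent directions are $0,\alpha,\dots,(p-1)\alpha$. Their sum vanishes, whence $\alpha=2\pi/p$. The small faces are thus those of the icosahedron, the rhombic dodecahedron or the rhombic triacontahedron.

Now distribute the Euler characteristic over the faces. A small face receives $1/10$, $1/6$ or $1/15$, respectively, and any other face receives a negative amount. So there are at least $20$, $12$ or $30$ small faces, and these fill the sphere.

**The 4-regular case.** Four unit vectors in a plane with sum zero form two opposite pairs. So $\Delta$ is an arrangement of $m$ great circles, no three concurrent, and $\theta=\pi/(m-1)$. Let $\alpha$ be the corner of a triangle with sides $\theta$. A face adjacent to a triangle has corner $\pi-\alpha$ at both ends of the shared edge.

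Give each $k$-gon the charge $4-k$, for a total of $8$. Let each triangle pass $1/3$ across each of its sides. A face with positive final charge is a triangle or quadrilateral adjacent to a triangle, or a pentagon adjacent to at least four triangles. In each case it is a regular $k$-gon with corner $\pi-\alpha$.

Corners of regular polygons increase with $\theta$, so $k=3,4,5$ forces $\theta=\pi/2,\pi/3,\pi/5$ and $m=3,4,6$. The sides of this face determine $k$ of the circles. For $k=5$, the sixth circle passes through the remaining nodes of the other five. We obtain the octahedron, the cuboctahedron and the icosidodecahedron. ∎

### A.4 Three-Connected Graphs

**Proposition A.7.** *Theorem 5.3 holds if $G$ and $H$ are 3-connected and each class has at least two nodes in each.*

*Proof.* Take $x$ from Lemma A.3, with its profiles. By (F2), $r$ is $2$ or $3$.

Suppose $r=2$. Transform the coordinates of $H$ orthogonally so that two nodes of one class, one in each graph, have equal profiles. Since $x$ is nowhere zero, Lemma A.4 applies at every node. So the partition by class and profile is equitable on the union of the graphs. By connectivity, the same cells occur in both graphs, with proportional and hence equal sizes. Both partitions are mirror partitions by Lemma A.5, so $G\cong H$.

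Now suppose $r=3$, and identify both graphs with their drawings from (F3). By (F2) and $Mx=0$, the faces are strictly convex polygons. A *congruence* means a color-preserving isometry.

**Step 1: Panels.** Call a node $u$ *radial* if $S_u=\mathbb Rx_u$. This depends only on its class. At a radial node, the unit tangents of the arcs of each color sum to zero, by (P2).

Link two edges if they share a non-radial node, and call the resulting equivalence classes *panels*. By Lemma A.4, an isometry that aligns two arcs is a congruence between their panels. If $G$ is a single panel, we are done.

Otherwise, call a node a *joint* if it lies in more than one panel. Joints are radial. Congruences of panels preserve joints, since they preserve both the degree within the panel and the class. Thus the joints form a union of classes. A panel is *large* if it is not a single edge.

**Step 2: Chords and tiles.** If a face has at least two joints, they cut its boundary into paths, each within one panel. For such a path, traversed from $v$ to $v'$, call the directed geodesic $vv'$ a *chord* of that panel. It lies in the closed face, so chords do not cross, although they may coincide. Every joint is an end of a chord.

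The paths can be read from the panel alone, so congruences preserve chords. Two chords, in either graph, have the same *type* if a congruence of their panels carries one to the other.

We claim that the unit tangents of the chords of one type $\tau$ leaving a joint $v$ sum to zero. Their paths begin with arcs of one color $e$. For an $e$-arc $(v,w)$, let $s$ be the sum of $x$ over the heads of the $\tau$-chords whose paths begin with that arc. Every isometry fixing $S_v+S_w$ pointwise is a congruence of the panel, and so fixes $s$. Hence $s=(Tx)_v+(T'x)_w$ for some $T,T'\in\mathcal T$. By (P1), the same $T$ and $T'$ work for every $e$-arc. Summing over $w$ gives a vector of $S_v=\mathbb Rx_v$, which proves the claim. The number of these chords depends only on the class of $v$.

The chords therefore form a balanced graph. Call its faces *tiles*. Apart from its joints, a large panel lies inside one tile. The chords cut the faces of the original graph into regions of two kinds: those bordered by the inner part of exactly one large panel, and those bounded only by chords, which are whole tiles. Hence *a tile contains at most one large panel, and the chords of that panel are exactly the sides of the tile*.

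**Step 3: Multiplicities.** Let $D_\tau(v,v')$ count the $\tau$-chords from $v$ to $v'$. We prove two claims.

- $D_\tau$ takes one nonzero value, the same in $G$ and $H$.
- If both ends of $\tau$ lie in one class, then either $D_\tau$ is symmetric, or $D_\tau\in\mathcal T$ and its support is disjoint from that of its transpose.

Both claims hold whenever $D_\tau\in\mathcal T$ and every $T\in\mathcal T$ is constant on its support. This covers single-edge panels.

Let $K$ be a large panel with a $\tau$-chord. Its congruence group preserves its tile, so it consists of rotations about one point and possibly reflections. Call its orbits on the joints of $K$ *roles*. If a joint has a given role in one panel, it has that role in $p\ge2$ panels, where $p$ depends only on the role. Indeed, the tangents of each arc color sum to zero, whereas those of one panel lie in an open half-plane.

*Case (a): $K$ has no reflection.* By the proof of Lemma A.4, the arcs at a non-radial node of $K$ have distinct colors.

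The inner nodes of the path of a chord are non-radial. To see this, note that a radial inner node $z$ has two arcs of one color, and so is fixed by a nontrivial rotation of $K$. The regions along the path and along its rotated image then connect $z$ to two sides of the tile. They split $K-z$, contrary to the definition of a panel.

The path is therefore determined by its first arc $(v,w)$ and its sequence of colors. So $D_\tau=A_eW$, where $W$ is a product of color matrices whose row $w$ is $e_{v'}^\top$. For every $T\in\mathcal T$, the value $T_{v'v}=(WT)_{wv}$ is constant, as required.

*Case (b): $K$ has a reflection, and the roles of the two ends contain at most three joints of $K$ in total.* Then $\tau$ consists of all pairs of distinct joints of $K$ in these roles. Let $I$ be the set of non-radial nodes, and let $e,e'$ be colors of arcs from $I$ to the two roles. The matrix $D_\tau$ is proportional to the off-diagonal part of $A_e^\top J_IA_{e'}$, so it lies in $\mathcal T$.

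Evaluating $J_IA_{e'}T$ on an $e$-arc $(w,v)$ shows that $\sum_{v'}T_{v'v}$ is constant, where $v'$ runs over the second role in the panel of $w$.

- If the roles differ, one of them has size one, and we take it as the second role. Then $T$ is constant on the support.
- If there is a single role of size two, subtract the constant $T_{vv}$ to reach the same conclusion.
- If there is a single role of size three, then $D_\tau$ is symmetric. Taking $T=D_\tau$, any two of its three values on a tile have the same constant sum, so it is constant.

*Case (c): $K$ has a reflection, and the roles contain at least four joints of $K$.* Consider the planar bipartite graph joining the panels congruent to $K$ to their joints in these roles. Panels have degree at least four in it, so some joint has degree at most three. Hence two distinct roles lie in distinct classes, and one role has $p\le3$. If both ends have the same role, a reflection exchanges them, so $D_\tau$ is symmetric.

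Reversing $\tau$ if necessary, assume that its tail $v$ has $p\le3$. If each of the $p$ panels has one $\tau$-chord leaving $v$, then the $p$ tangents sum to zero and so are distinct. The multiplicity is one. Otherwise each panel has two, which bound a corner $\psi$ of its tile. The bisectors of these corners are evenly spaced: for $\psi<\pi$ they sum to zero, and for $\psi=\pi$ the two tiles are opposite. The multiplicity is then two if $\psi=2\pi/p$, and one otherwise.

**Step 4: Aligning the joints.** By Steps 2 and 3, the undirected support of each $D_\tau$ satisfies Lemma A.6. Call it a *net*. Its nodes form one or two whole classes. By (1), any two nets share a class. The degrees and the edge length of a net are the same in $G$ and $H$.

Suppose some net is of kind 3. Its classes span $\mathbb R^3$, whereas classes in nets of kinds 1 and 2 do not. So all nets are of kind 3. For a class $C$ in such a net, the symmetry group $W$ of $C\cup-C$ is the full octahedral or icosahedral group. It is the same for both classes of a net, and hence for all classes of joints. The possible classes are:

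- in the octahedral case, the $W$-orbits of sizes $6,8,12,24$ that occur in Lemma A.6, and the two tetrahedra in the cube;
- in the icosahedral case, the $W$-orbits of sizes $12,20,30,60$ that occur in Lemma A.6.

Moving $H$ so that the two groups coincide matches all these orbits. Applying the antipodal map if necessary matches one tetrahedron. A second tetrahedron must be the opposite one.

Suppose instead that all nets are of kinds 1 and 2. If no class of joints is an antipodal pair, all nets lie on one great circle, which we call the equator. If some class $C=\{a,-a\}$ is such a pair, take it as the poles. For every joint $v$, the vector $(\Pi P_Cx)_v=2\langle x_v,x_a\rangle x_a$ is parallel to $x_v$. So all other joints lie on the equator.

We claim that the equatorial joints are evenly spaced, and form one class or two alternating classes. If a chord lies on the equator, its net is the whole equator and the claim follows. Otherwise the tiles are lunes. Each equatorial joint has degree at least three, so it lies in a large panel. It has the same role in the panel on its other side. Its two neighbors along the equator are therefore equally far away and in the same class, which proves the claim.

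In all cases we can move $H$ so that the joints coincide, class by class. Each net consists of all closest pairs between its classes, so the nets coincide too.

It remains to match directions when $\tau$ has both ends in one class and $D_\tau$ is not symmetric. The outgoing tangents sum to zero, and so do the incoming ones. The net is therefore 4-regular, with directions alternating around each node. There are just two such orientations. By (1), all types of this kind lie on the same net, and $\operatorname{tr}(D_\tau D_{\tau'}^\top)$ shows that their relative orientations agree in $G$ and $H$. A reflection bisecting a triangle of the net preserves every class of joints and exchanges the two orientations. Applying it if necessary, we obtain

$$D_\tau^G=D_\tau^H\quad\text{for every type }\tau.\tag{2}$$

**Step 5: Aligning the panels.** By (2), the tiles and the single-edge panels coincide. Call a large panel, regarded as a colored drawing, *unmatched* if it belongs to exactly one of the graphs.

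Let $K$ be unmatched, and let $\sigma$ be the reflection in one of its chords. Only $K$ and $\sigma K$ can have this directed segment as a chord of this type. By (2), $\sigma K$ is an unmatched panel of the other graph. Repeating this across all sides gives:

$$\text{if one panel is unmatched, then every tile contains an unmatched panel.}\tag{3}$$

More precisely, every image of $K$ under the group generated by these reflections is a panel of $G$ or $H$, and the images occupy all tiles. So $\sigma$ preserves each class of joints, and hence each net. If there is an oriented net as in Step 4, then $K$ has a side on it. Choose $\sigma$ to be the reflection in that side, so that it also preserves the orientation.

We may assume that $K$ belongs to $G$. Replace $H$ by $\sigma H$. Then (2) still holds, and $K$ belongs to both graphs. Its tile contains no other panel of either graph. By (3), no panel is unmatched, so the colored drawings are equal. ∎

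### A.5 Detecting Small Separators

Call a connected set $K$ a *piece* if $|N(K)|\in\{1,2\}$ and no color of $N(K)$ occurs in $K$.

**Lemma A.8 (Cut nodes).** *If $a$ is a cut node, then some component left by its removal is a piece.*

*Proof.* Let $B$ be the class of $a$ within its graph. The effective resistance $R(u,w)=L^+_{uu}+L^+_{ww}-2L^+_{uw}$ is a metric, and it is additive across cut nodes. Since the Laplacian pseudoinverse $L^+$ lies in $\mathcal T$, the sum $t(u)=\sum_{w\in B}R(u,w)$ is constant on $B$.

Suppose two components meet $B$. Choose one of them, $K$, with $|K\cap B|<|B|/2$, and let $z\in K\cap B$. Then

$$t(z)\ge t(a)+R(z,a)\,(|B|-2|K\cap B|)>t(a),$$

a contradiction. ∎

For the rest of this subsection, assume that both graphs are 2-connected with minimum degree at least three, and that each class has at least two nodes in each.

An *end* is an inclusion-minimal connected set $K$ such that $N(K)=\{a,b\}$ has two nodes and $K\cup N(K)$ is not the whole graph. Its *torso* is the subgraph induced on $K\cup\{a,b\}$, with the edge $ab$ added. The torso is a minor of the graph, so it is planar. It is also 3-connected: it has at least four nodes, and a separator of size at most two would cut off a proper subset of $K$.

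**Lemma A.9 (Flow through an end).** *Let $K$ be an end with $N(K)=\{a,b\}$, and let $M\in\mathcal T$ be an operator with $M[K]$ positive semidefinite. Let $x$ be a nowhere zero vector-valued function whose Gram matrix is given by an element of $\mathcal T$, with $(Mx)_u=0$ for all $u\in K\cup\{a\}$. If the vectors on $K\cup\{a,b\}$ span more than a line, then the color of $a$ does not occur in $K$.*

*Proof.* Consider the real functions $f$ on $K\cup\{a,b\}$ with $Mf=0$ on $K$. A null vector of $M[K]$ is a multiple of a positive vector, so it is not orthogonal to the column of $a$. The equations are therefore independent. Their solution space has dimension two, and it is spanned by the coordinates of $x$.

This space contains a function that is positive on $K$ and nonnegative at $a$ and $b$. If $M[K]$ is singular, take its positive null vector. Otherwise take boundary values $1$ and use the entrywise positivity of $M[K]^{-1}$. So the vectors lie in a closed half-plane, and those of $K$ lie in its interior.

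Direct each edge with an end in $K$ toward the larger polar angle, and give it the flow $|M_{uw}|\,|x_u\wedge x_w|$. This flow is nonzero, acyclic and conserved on $K$. It is thus a sum of path flows between $a$ and $b$, of total value $F>0$. Define

$$\Phi(u)=\sum_w|M_{uw}|\,|x_u\wedge x_w|.$$

By regularity, $\Phi$ is constant on classes. The identity $\sum_wM_{aw}\,x_a\wedge x_w=0$ and the triangle inequality give $\Phi(a)\ge2F$.

For $z\in K$ we have $\Phi(z)\le2F$, with equality only if all flow paths pass through $z$. In that case the angle of $z$ lies strictly between those of $a$ and $b$. Since the torso is 3-connected, it has an $a$–$b$ path avoiding both $z$ and the edge $ab$. Some edge $uw$ of this path has

$$\operatorname{angle}(u)<\operatorname{angle}(z)\le\operatorname{angle}(w).$$

This edge carries flow, and no flow path through it contains $z$. Hence $\Phi(z)<2F\le\Phi(a)$. ∎

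**Lemma A.10 (Two-node separators).** *An end that misses some class is a piece. If $G$ or $H$ is not 3-connected, then some end misses a class.*

*Proof.* Let $K$ be an end with $N(K)=\{a,b\}$. Let $Y\ne\emptyset$ be the union of the classes that it misses, and suppose $a\notin Y$. Some class outside $Y$ is adjacent to $Y$, and it meets $K$. So $b\in Y$.

Let $x_u$ be the distribution of the first node of $Y$ reached by a random walk from $u$. The matrix of these distributions lies in $\mathcal T$, and $x$ is harmonic outside $Y$. Since $b$ is not a cut node, $x_a$ is not parallel to $x_b=e_b$. Lemma A.9, applied to the Laplacian, gives $a\in Y$, a contradiction. Thus $a\in Y$, and likewise $b\in Y$.

Now suppose that one of the graphs is not 3-connected and that every end meets every class. Two components left by a two-node separator contain two nonadjacent ends. Take $M$ and $x$ from Lemma A.3. Since $M$ has only one negative eigenvalue, $M[K]$ is positive semidefinite for one of these ends $K$.

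As $r\ge2$ and $x$ is nowhere zero, some arc has linearly independent ends. An arc of the same color leaves a node of $K$. By Lemma A.9, $K$ misses a class, a contradiction. ∎

### A.6 The Induction

We prove Theorem 5.3 by induction on the number of nodes. Single nodes and single edges are immediate. For cycles, start from two arcs of the same color and walk around; each arc color determines the next.

Given a piece $K$, let $I$ be the union of the classes meeting $K$. Then $K$ is a component of the subgraph induced on $I$. By Lemma A.1, all these components, in both graphs, have the same color counts. They also have the same number of neighbors, because

$$|N(K')|=\sum_{(w,a)\text{ leaving }K'}\frac1{(J_IA)_{wa}}$$

and each term depends only on the color of the arc. So all of them are pieces.

**Pieces with one neighbor.** Such a piece exists if one of the graphs has a cut node, by Lemma A.8. It also exists if a class has just one node in $G$: remove that node and take a component.

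By induction, all components on $I$ are isomorphic. Their edges to the outside are determined by node colors, and so is the number of components attached at each outside node. Deleting $I$ leaves two connected planar graphs with a regular coloring. An isomorphism between these exists by induction, and it extends over the pieces.

**Pieces with two neighbors.** We may now assume that both graphs are 2-connected and are not cycles, and that each class has at least two nodes in each. By Proposition A.7, we may also assume that one of them is not 3-connected.

If there are nodes of degree two, let $K$ be a maximal path of them. Then every component on $I$ is such a path. Otherwise, by Lemma A.10, let $K$ be a smallest end, in either graph, that misses a class. Every component on $I$ has size $|K|$ and contains an end missing a class, so it is itself an end.

*Claim. Let $(w,a)$ and $(w',a')$ be arcs of the same color leaving components $K$ and $K'$. Then there is a color-preserving isomorphism between these components, together with their attaching edges, that maps $a$ to $a'$.*

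Let $b$ and $b'$ be the other neighbors. Let $B\in\mathcal T$ be the matrix of first-hit distributions on the complement of $I$. Let $S$ range over the matrices $WB$, where $W$ is a possibly empty product of matrices $P_IA_e$. Define one-dimensional profiles on $K\cup\{a,b\}$ by

$$p_S(u)=S_{ua}-S_{ub},$$

and likewise for $K'$. The rows of $S$ at these nodes are supported on $\{a,b\}$, so

$$p_S(u)\,p_{S'}(v)=2(SS'^\top)_{uv}-(S\mathbf 1)_u(S'\mathbf 1)_v .$$

Hence (P1) holds for arcs with an end in $K$ or $K'$. Property (P2) holds at the nodes of $K$ and $K'$ by construction. Since $p(a)=p(a')\neq0$, we also have $p(w)=p(w')$.

By Lemma A.4 with $r=1$, the partitions of the two torsos by class and profile are equitable, and $a,b,a',b'$ form singleton cells. Since $K$ and $K'$ are connected and of equal size, the parameters agree.

If the components are paths, all cells are singletons and the claim follows. If they are ends, we apply Lemma A.5 to each torso. Put $M[K]=\lambda\,\mathrm{Id}-A[K]$, with $\lambda$ slightly below the largest eigenvalue of $A[K]$. This matrix has exactly one negative eigenvalue, and its inverse is entrywise negative. Let $E$ be the adjacency matrix from $K$ to $\{a,b\}$, and set

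$$M=\begin{pmatrix}M[K]&-E\\-E^\top&E^\top M[K]^{-1}E\end{pmatrix}.$$

This is an operator on the torso. Its Schur complement is zero, so it is admissible of corank two. Its kernel vectors are constant on cells, because $M[K]^{-1}E$ has that property. Both partitions are thus mirror partitions, which proves the claim.

**Replacing the pieces by edges.** Fix a color $e$ of arcs leaving $I$. For $a\ne b$, let $D_{ab}$ count the $e$-arcs $(w,a)$ such that $w$ lies in a component with neighbors $\{a,b\}$. Put $Z=J_IA(\mathrm{Id}-P_I)$. By the claim, for each such arc the row $w$ of $Z$ is $\alpha e_a^\top+\beta e_b^\top$, with fixed $\alpha,\beta>0$.

The matrix $\beta D$ is the off-diagonal part of $A_e^\top Z$, so $D\in\mathcal T$. The identity

$$(ZT)_{wa}=\alpha T_{aa}+\beta T_{ba}$$

shows that every $T\in\mathcal T$ is constant on the support of $D$. In particular:

- $D$ has one nonzero value;
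- its support is symmetric, or disjoint from its reverse;
- its support is exactly one existing arc color, or contains no arcs.

Delete $I$. If the support of $D$ contains no arcs, add it and its reverse as newly colored arcs. The resulting graphs are connected minors of $G$ and $H$, and their coloring is regular. By induction there is a color-preserving isomorphism between them, and it preserves $D$.

If the $e$-arcs of a component all end at one neighbor, then $D_{ab}$ determines the number of components attached to $\{a,b\}$ whose $e$-arcs end at $a$. Otherwise the claim gives each component an automorphism exchanging its two neighbors, and $D_{ab}$ determines the number of components attached to $\{a,b\}$. In both cases the claim extends the isomorphism to $G$ and $H$. ∎

## B Proof of the Other Conclusions in the Main Body

**Proof of Proposition 3.1.** Each block $(M^j)_{uv}$ is a linear combination of walk counts, so a layer is no finer than a round.

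Conversely, suppose two sites, in graphs with at most $n$ nodes, differ in some walk count. They then differ for a word $\gamma_1\dots\gamma_j$ with $j<2n$. Indeed, in the direct sum of the two node spaces, the span of the images of a vector under words of length at most $j$ grows strictly until it stabilizes.

Put $\phi(\gamma)=\sum_{i:\gamma_i=\gamma}E_{i-1,i}$, where the $E_{i-1,i}$ are matrix units on channels $0,\dots,j$. The $(0,j)$ entry of $(M^j)_{uv}$ is then exactly the chosen walk count. So the two sites are separated by a nonzero polynomial in the values of $\phi$. There are finitely many pairs of sites to consider, and a generic $\phi$ separates them all. ∎

**Proof of Theorem 5.1.** The two graphs have at most $14n$ sites together. Their joint coloring therefore stabilizes within $14n$ rounds, and the stable coloring is regular. By Theorem 5.3, any two components that share a node color are isomorphic. Equal color multisets then give equal numbers of components of each isomorphism type. ∎

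**Proof of Proposition 4.1.** Split the icosahedron into two opposite triangles and the remaining hexagon. Label the triangles $X$ and the hexagon $Y$ in one graph, and exchange the labels in the other. The graphs are not isomorphic.

In both graphs, every node sees $2,2,1$ nodes of its own label and $3,3,0$ nodes of the other label at distances $1,2,3$. The spectral label of a pair depends only on its distance, since the icosahedron is distance-transitive. So the initial coloring is stable, with the same parameters in both graphs.

For unlabeled graphs, replace $X$ and $Y$ by two non-isomorphic rooted trees that have equally many closed walks of each length at the root (Schwenk, 1973). Split any walk at its first and last visits to the icosahedron. This shows that the walk counts between two nodes depend only on their tree types, their positions in those trees, and the distance between the roots. The partition by tree type and position is therefore stable, with the same parameters in both graphs. ∎

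**Proof of Corollary 5.4.** Consider the functions on the sites of both graphs that count homomorphisms from ring graphs rooted at a node or an arc. Gluing at the root shows that their span is closed under products. It is therefore spanned by the indicator functions of a coloring.

Gluing rooted ring graphs around a cycle gives a ring graph, and rerooting handles the ends and the reverse of an arc. So this coloring is regular. Equal homomorphism counts give equal color counts, and Theorem 5.3 applies to the components as above. ∎

**Proof of Proposition 5.5.** The example is a form of the parity gadget of Cai et al. (1992). Color the faces of an octahedron alternately white and black. In both graphs, join a new node labeled $X$ to the three nodes of each white face. In $G$, join a new node labeled $Y$ to each black face. In $H$, join one to each white face instead.

The graph $G$ is planar. The graph $H$ has a $K_{3,3}$ minor, in which a white face is joined to its two new nodes and to the opposite face. The 2-FWL test separates the graphs, because only in $H$ do an $X$-node and a $Y$-node have three common neighbors.

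Color each site by the labels of its ends and by whether it is a node. Let $N$ be the incidence matrix of either set of four faces, and let $A_0$ be the adjacency matrix of the octahedron. In both cases $N^\top N=2\,\mathrm{Id}+A_0$. Each walk count at a site is thus an entry of

$$f(A_0),\qquad Nf(A_0),\qquad f(A_0)N^\top\qquad\text{or}\qquad Nf(A_0)N^\top,$$

with a single $N$ and a polynomial $f$ depending only on the word. By the symmetry of the octahedron, these entries are constant on each color across both graphs. The coloring is regular and has equal color counts, so ASGNN gives equal outputs. ∎
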